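\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\bC}{\bm C}
\newcommand{\bc}{\bm c}
\newcommand{\eps}{\varepsilon}
\newcommand{\hu}{\hat u}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Chi-Squared Tests of Linear Hypotheses in the Non-Parametric Box-Cox Model with Proportionally Many Coefficients and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the non-parametric Box-Cox model, an unknown increasing transformation of the response follows a normal linear model. Zhou and Zou (2024) tested high-dimensional linear hypotheses in this model by composite probit regression. They obtained generalized chi-squared limits when the number of tested and active coefficients is $o(n^{1/3})$. We construct rank-based tests that remain valid when this number is any fixed fraction, below one, of the sample size $n$. The number of constraints is unrestricted, and the null limit is the ordinary chi-squared law. The transformation is estimated from a convex criterion in which the Jacobian term of each observation is weighted by one minus its leverage. Given a consistent estimate of the active set, we need only a bounded linear predictor and a design of full rank. With a fixed number of constraints and $o(n)$ coefficients, the test is locally asymptotically maximin. When the number of constraints diverges and is $o(n)$, it has the limiting power of the chi-squared test that knows the transformation. A partial penalized version of the criterion recovers the active set in ultra-high dimensions.
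\end{abstract}

\noindent\textbf{Keywords:} High-dimensional testing, Linear hypothesis, Box-Cox model, Incidental parameters, Stein's identity, Normal scores, Wald test

\section{Introduction}

Tests in high-dimensional regression are usually obtained in one of two ways. One debiases a sparse estimator (Zhang and Zhang, 2014; van de Geer et al., 2014), or one penalizes only the coefficients that are not being tested (Shi et al., 2019). In their standard forms, both require the scale on which the response is linear to be known. The \emph{non-parametric Box-Cox model}
\begin{equation}\label{eq:model}
g(Y_i)=x_i^T\beta^*+\eps_i,\qquad \eps_1,\dots,\eps_n\ \text{i.i.d.}\ N(0,1),
\end{equation}
drops this requirement. Here $x_i\in\R^p$ is fixed and $g$ is an unknown strictly increasing function. We consider the hypothesis
\begin{equation}\label{eq:null}
H_0:\ \bC\beta^*_{\cM}=t,
\end{equation}
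where $|\cM|=m$ and $\bC\in\R^{r\times m}$ has rank $r\ge1$. Let $S=\{j\notin\cM:\beta_j^*\ne0\}$ and $s=|S|$.

The closest earlier work is Zhou and Zou (2024). They dichotomize the response at $K$ thresholds and add the resulting probit likelihoods. Their Theorem 2 gives a common generalized chi-squared limit for the partial penalized Wald, score and likelihood ratio statistics when $m+s+K=o(n^{1/3})$, under eigenvalue and Lyapunov conditions on the design. The exponent $1/3$ also appears in Shi et al.\ (2019) for generalized linear models, where Jacobson (2024) proved that computable solutions share the oracle limit. Ham, Yu and Jacobson (2026) obtain chi-squared limits for sandwich Wald and score tests in online M-estimation. They treat \eqref{eq:model} through the composite probit loss with fixed $K$. These results all rest on a first-order expansion of an uncorrected M-estimator. In binary regression the resulting approximations break down when the dimension is large (Sur, Chen and Cand\`es, 2019; Chardon, Pathak and Zhivotovskiy, 2026). In the untransformed linear model, by contrast, valid tests exist with proportionally many regressors and constraints (Anatolyev, 2012; Anatolyev and S\o lvsten, 2023). We are not aware of such a test for \eqref{eq:model}.

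Three difficulties stand in the way. First, the coefficients act as incidental parameters for $g$ (Neyman and Scott, 1948). Profiling them out biases the score by an amount of order $m+s$, while its standard deviation is of order $\sqrt n$. Remark 4.3 shows that the probit Wald test can have size tending to one once $m\gg\sqrt n$, so a different statistic is needed. Second, $g$ is not assumed smooth, so the error made in estimating it is rough. Third, when $r$ is of order $n$, even a root-$n$ error in $g$ changes the null law of a quadratic statistic.

Our contributions are as follows. We remove the bias exactly by weighting the Jacobian with the leverages, and we derive a linear expansion of the resulting estimator (Theorem \ref{thm:expansion}). We show that a partial penalized version recovers $S$, even when $m$ is proportional to $n$ (Theorem \ref{thm:selection}). Our main result (Theorem \ref{thm:main}) replaces $m+s+K=o(n^{1/3})$ by
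\[
1+m+s\le(1-c_0)n\qquad\text{for an arbitrary fixed }c_0>0 .
\]
It covers every $1\le r\le m$, needs no eigenvalue or Lyapunov condition, and gives the null limit $\chi^2_r$. Finally, we find the limiting power (Theorem \ref{thm:power}). It is optimal when $r$ is fixed and $m+s=o(n)$ (Theorem \ref{thm:optimal}), and it equals the power with known $g$ when $r\to\infty$ and $r=o(n)$.

Section \ref{sec:model} introduces the criterion. Section \ref{sec:est} studies the estimators and Section \ref{sec:tests} the tests. Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\varphi,\Phi$ for the standard normal density and distribution function. Scalar functions act on vectors coordinatewise. The symbol $\chi_r^2(\gamma)$ denotes a chi-squared variable with noncentrality $\gamma$, and $\chi^2_{r,1-\alpha}$ is the central $(1-\alpha)$-quantile. The design, $\beta^*$, $g$ and the hypothesis may all depend on $n$. We write $A\prec A'$, or $A=O_\prec(A')$, if for each $\epsilon>0$ there is $c>0$ with $\Pp(|A|>n^\epsilon A')\le n^{-c}$ for all large $n$. For nonrandom quantities this means $|A|\le n^{o(1)}A'$. If such a bound involves an observation index, a point or a polynomial, it holds for all of them on one event.

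\section{Non-Parametric Box-Cox Model}\label{sec:model}

In this section $S$ is treated as known. Put $d=1+m+s$. Let $H$ be the orthogonal projection onto the column space of $(\bm1,X_{\cM\cup S})$, and let $Q=I-H$ and $q_i=Q_{ii}$. We subtract one constant from all $g(Y_i)$ and all $x_i^T\beta^*$, and call the results $Z_i$ and $\mu_i$. The constant is chosen so that $n^{-1}\sum_i\Phi(-\mu_i)=1/2$. Then
\[
Z=\mu+\eps,\qquad Q\mu=0 .
\]

\subsection{Estimation: Leverage-Weighted Likelihood}

For smooth $g$, the negative profile log-likelihood is $\frac12\|Qg(Y)\|^2-\sum_i\log g'(Y_i)$. Perturbing $Z$ in the direction $\zeta(Z)$ gives the score $\zeta(Z)^TQ\eps-\sum_i\zeta'(Z_i)$. By Stein's identity its mean is $-\sum_iH_{ii}\E\zeta'(Z_i)$. If the $i$th Jacobian term is weighted by $q_i$, the score becomes
\begin{equation}\label{eq:U}
U(\zeta)=\zeta(Z)^TQ\eps-\sum_iq_i\zeta'(Z_i),
\end{equation}
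which has mean zero for every design. With equal leverages the weight is $(n-d)/n$, the power of the Jacobian in the Bayesian analysis of Box and Cox (1964). The general idea of recentering a profile score is found in McCullagh and Tibshirani (1990).

To avoid assumptions on $g$, we apply this criterion to the normal scores
\[
\hu_i=\Phi^{-1}\{\operatorname{rank}(Y_i)/(n+1)\}.
\]
They lie in $[-\tau,\tau]$, where $\tau=2\sqrt{\log n}$. Let $\cP$ be the space of polynomials of degree at most $J=\lceil\log^3n\rceil$ that vanish at $0$. (Polynomial parametrizations of a transformation are also used by Hothorn, M\"ost and B\"uhlmann, 2018.) Define $L$ by
\[
L(1)=0,\qquad L'(1)=-1,\qquad L''(x)=[\min\{\max(x,1/2),\log n\}]^{-2},
\]
so that $L=-\log$ on $[1/2,\log n]$. The estimator $\hat\psi$ minimizes
\begin{equation}\label{eq:criterion}
\cL(\psi)=\frac12\|Q\psi(\hu)\|^2+\sum_iq_iL\{\psi'(\hu_i)\}+\frac12\int_{-\tau}^{\tau}\psi'(u)^2\,du
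\end{equation}
over $\cP$. This is a strongly convex problem in $J$ unknowns. We put $\hat Z=\hat\psi(\hu)$, and obtain $\hat\beta$ by least squares regression of $\hat Z$ on $(\bm1,X_{\cM\cup S})$.

\section{Partial Penalized Leverage-Weighted Regression}\label{sec:est}

\subsection{The Method}

For $\cA\subseteq\cM^c$, let $q_i(\cA)$ be defined like $q_i$, with $\cA$ in place of $S$. Let $Q_\cM$ project onto the orthogonal complement of $(\bm1,X_\cM)$, and put $\tilde X=Q_\cM X_{\cM^c}$. Fix $\epsilon_0>0$, take $p\ge2$, and set
\[
\lambda=n^{\epsilon_0}\sqrt{(\log p)/n},\qquad\bar\lambda=n^{\epsilon_0}\lambda .
\]
Start from $\cA_0=\emptyset$. At step $k$, let $(\psi^{(k)},\theta^{(k)})$ be any minimizer over $\cP\times\R^{\cM^c}$ of
\begin{equation}\label{eq:penalized}
\frac12\|Q_\cM\psi(\hu)-\tilde X\theta\|^2+\sum_iq_i(\cA_{k-1})L\{\psi'(\hu_i)\}+\frac12\int_{-\tau}^\tau\psi'^2+n\lambda\sum_{j\notin\cA_{k-1}}|\theta_j|,
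\end{equation}
and set $\cA_k=\{j:|\theta_j^{(k)}|>\bar\lambda\}$. The output is $\hat S=\cA_{\lceil\log_2n\rceil}$. Each step is a convex problem. This is the multi-stage convex relaxation of Zhang (2013), a form of local linear approximation (Zou and Li, 2008), combined with the partial penalization of Shi et al.\ (2019). The new feature is that the Jacobian weights are updated with the active set.

\subsection{The Estimators}

\subsubsection{Assumptions}

The constants $B,c_0,c_1>0$ below do not depend on $n$.

\paragraph{Assumptions on the model.}
\begin{itemize}
\item[(A1)] $\max_{i,j}|x_i^T\beta^*-x_j^T\beta^*|\le B$.
\item[(A2)] $(\bm1,X_{\cM\cup S})$ has full column rank $d\le(1-c_0)n$.
\end{itemize}

\paragraph{Assumption used only for selection.}
\begin{itemize}
\item[(A3)] The columns of $\tilde X$ have norm at most $\sqrt n$, and $\|\tilde X\theta\|^2\ge c_1n\|\theta\|^2$ whenever $\|\theta\|_1\le6\sqrt s\|\theta\|$. Also $\min_iq_i(\cA)\ge c_1$ whenever $|\cA|\le2s$, and $\min_{j\in S}|\beta_j^*|\ge3\bar\lambda$.
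\end{itemize}

\subsubsection{Asymptotic Results}

Let $\bar X$ be $X_{\cM\cup S}$ with centered columns, and let $\bar{\bC}=(\bC,0_{r\times s})$. Define
\[
\Psi=\bar{\bC}(\bar X^T\bar X)^{-1}\bar{\bC}^T,\quad W=\bar X(\bar X^T\bar X)^{-1}\bar{\bC}^T\Psi^{-1/2},\quad P=WW^T,\quad\eta=\Psi^{-1/2}(\bC\beta_\cM^*-t).
\]
The columns $W_1,\dots,W_r$ are orthonormal, $W^T\bm1=0$ and $QW=0$. The null hypothesis is $\eta=0$.

Put $\nu(z)=n^{-1}\sum_iq_i\varphi(z-\mu_i)$. Let $\cH$ be the space of locally absolutely continuous $\zeta$ with $\zeta(0)=0$ and $\|\zeta\|_\cH^2=\int\zeta'^2\nu<\infty$. The expected derivative of the score \eqref{eq:U} is
\[
\cI(a,\zeta)=\E\{a(Z)^TQ\zeta(Z)\}+\sum_iq_i\E\{a'(Z_i)\zeta'(Z_i)\}.
\]
For $v\in\R^r$ and $\kappa\ge0$, define $a_{v,\kappa}\in\cH$ by
\begin{equation}\label{eq:riesz}
\cI(a_{v,\kappa},\zeta)=\E\{(Wv+\kappa P\eps)^T\zeta(Z)\}\qquad\text{for all }\zeta\in\cH.
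\end{equation}
By Lemma \ref{lem:representer} the solution exists and is unique, so it is linear in $(v,\kappa)$. Such Riesz representers are standard in sieve theory (Shen, 1997). Equation \eqref{eq:riesz} is a leverage-weighted form of the Sturm--Liouville equation for the efficient score in transformation models (Bickel, 1986).

\begin{theorem}\label{thm:expansion}
Suppose that (A1) and (A2) hold. Then:
\begin{itemize}
\item[(i)] $\|\hat Z-Z\|\prec1$.
\item[(ii)] For nonrandom $(v,\kappa)$ with $\|v\|^2+\kappa^2r\le1$,
\[
(Wv+\kappa P\eps)^T(\hat Z-Z)=-U(a_{v,\kappa})+O_\prec(n^{-1/8}+\kappa).
\]
\end{itemize}
The bounds are uniform over all designs, parameters and $(v,\kappa)$ with given $B$ and $c_0$.
\end{theorem}

\begin{theorem}\label{thm:selection}
Under (A1)--(A3), the output of \eqref{eq:penalized} satisfies $\Pp(\hat S=S)\to1$.
\end{theorem}

\paragraph{Remark 3.1.} The signal level in (A3) is within a factor $3n^{2\epsilon_0}$ of $\sqrt{(\log p)/n}$, and it does not grow with $m$ or $s$. Zhou and Zou (2024) avoid this factor, but also need the signal to dominate $\sqrt{(m+s+K)/n}$. Conditions (A1) and (A3) together imply $s\log p=O(n^{1-4\epsilon_0})$.

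\section{Wald and $F$-Type Tests}\label{sec:tests}

Let $\hat S$ be any estimator of $S$. All statistics in this section are computed from \eqref{eq:criterion} with $\hat S$ in place of $S$.

\subsection{Test Statistics}

Put $\hat\xi=\Psi^{-1/2}(\bC\hat\beta_\cM-t)$ and $\hat l_i=[L''\{\hat\psi'(\hu_i)\}]^{1/2}$. The sensitivity and variability of the score are estimated by two bilinear forms on $\cP$:
\begin{align*}
\hat\cI(f,h)&=f(\hu)^TQh(\hu)+\sum_iq_i\hat l_i^2f'(\hu_i)h'(\hu_i)+\int_{-\tau}^\tau f'h',\\
\hat\cV(f,h)&=f(\hu)^TQh(\hu)+\sum_{i,j}Q_{ij}^2\hat l_i\hat l_jf'(\hu_i)h'(\hu_j).
\end{align*}
Let $\hat f_0,\dots,\hat f_r\in\cP$ solve the $J\times J$ linear systems
\[
\hat\cI(\hat f_0,f)=\sum_iP_{ii}\hat l_if'(\hu_i),\qquad\hat\cI(\hat f_k,f)=W_k^Tf(\hu)\quad(1\le k\le r),\qquad f\in\cP.
\]
Set $\hat\Lambda=\{\hat\cV(\hat f_k,\hat f_l)\}_{1\le k,l\le r}$ and $\hat\sigma^2=\hat\cV(\hat f_0,\hat f_0)$. The Wald statistic and the $F$-type statistic are
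\[
T_W=\hat\xi^T(I+\hat\Lambda)^{-1}\hat\xi,\qquad T_F=r+\frac{\|\hat\xi\|^2-r}{(1+2\hat\sigma^2/r)^{1/2}} .
\]

\subsection{Limiting Distributions of the Test Statistics}

Define the symmetric matrix $\Lambda$ by $v^T\Lambda v=\Var U(a_{v,0})$, and let $\sigma^2(v)=\Var U(a_{v,1})$. Lemma \ref{lem:representer} gives
\begin{equation}\label{eq:sizes}
\tr\Lambda=O(1),\qquad\sigma^2(0)=O(r^2/n).
\end{equation}
The noncentrality parameters are
\[
\gamma_W=\eta^T(I+\Lambda)^{-1}\eta,\qquad\gamma_F=\|\eta\|^2\{1+2\sigma^2(0)/r\}^{-1/2}.
\]

\begin{theorem}\label{thm:main}
Suppose that (A1) and (A2) hold and that $\Pp(\hat S=S)\to1$.
\begin{itemize}
\item[(i)] If $r+\|\eta\|^2=n^{o(1)}$, then
\[
\sup_x|\Pp(T_W\le x)-\Pp\{\chi_r^2(\gamma_W)\le x\}|\to0 .
\]
\item[(ii)] If $r\to\infty$, then $\{\hat\sigma^2-\sigma^2(0)\}/r\to0$ in probability and, for every sequence $\eta$,
\begin{equation}\label{eq:normal}
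\frac{\|\hat\xi\|^2-r-\|\eta\|^2}{\{2r+4\|\eta\|^2+4\sigma^2(\eta)\}^{1/2}}\ \xrightarrow{d}\ N(0,1).
\end{equation}
If also $\|\eta\|^2=O(\sqrt r)$, then
\[
\sup_x|\Pp(T_F\le x)-\Pp\{\chi_r^2(\gamma_F)\le x\}|\to0 .
\]
\end{itemize}
\end{theorem}

\paragraph{Remark 4.1.} The hypotheses of Theorem 2 of Zhou and Zou (2024) imply (A1), (A2) and $\|\eta\|^2=O(r)$. Their Theorem 1 and Remark 2.2 supply a consistent $\hat S$. Thus Theorem \ref{thm:main} applies throughout their setting. Outside it, one can use Theorem \ref{thm:selection}. If $p+1\le(1-c_0)n$, one can instead take $\cM=\{1,\dots,p\}$, and then no sparsity or signal condition is needed.

\paragraph{Remark 4.2.} Suppose that $P_{ii}=rq_i/(n-d)$ for all $i$, as in a balanced design. Stein's identity gives $a_{0,1}(z)=rz/\{2(n-d)\}$, so $1+2\sigma^2(0)/r=1+r/(n-d)$. This is the variance inflation of the classical $F$ statistic. For such designs and $r\to\infty$, not knowing $g$ costs no more than not knowing the error variance.

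\paragraph{Remark 4.3.} The probit Wald test is not valid under (A1) and (A2). Take $K=1$ and a one-way layout with an even number $d$ of equal groups, where $\sqrt n\ll d\ll n/\log n$. Let the probit predictor be $1$ in half of the groups and $-1$ in the others. Test the true hypothesis that the two averages differ by $2$. The fitted predictor in group $j$ is $\Phi^{-1}(\hat p_j)$, where the sample proportions satisfy $\max_j|\hat p_j-p_j|=o_p(1)$. The second derivative of $\Phi^{-1}$ at $\Phi(x)$ is $x/\varphi(x)^2$. Hence all quadratic Taylor terms increase the estimated contrast, by a total of order $d^{-1}\sum_j(\hat p_j-p_j)^2\asymp d/n$. The linear term and the standard error are $O_p(n^{-1/2})$. The rejection probability therefore tends to one.

\subsection{Testing Procedure}

Let $(T,\gamma)=(T_W,\gamma_W)$ if $r\le\log n$, and $(T,\gamma)=(T_F,\gamma_F)$ otherwise. For $\alpha\in(0,1)$, we reject \eqref{eq:null} when $T>\chi^2_{r,1-\alpha}$.

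\begin{theorem}\label{thm:power}
Suppose that (A1) and (A2) hold and that $\Pp(\hat S=S)\to1$. For all sequences $1\le r\le m$ and $\eta\in\R^r$,
\[
\Pp(T>\chi^2_{r,1-\alpha})-\Pp\{\chi_r^2(\gamma)>\chi^2_{r,1-\alpha}\}\to0 .
\]
In particular, the rejection probability under $H_0$ tends to $\alpha$. If $r\to\infty$ and $r=o(n)$, the test based on $T_F$ has the same limiting power as the exact test based on $\|W^TZ-\Psi^{-1/2}t\|^2\sim\chi_r^2(\|\eta\|^2)$, which uses the true $g$ and $S$.
\end{theorem}

For fixed $r$, the cost of not knowing $g$ is the matrix $\Lambda$. When $d=o(n)$ this cost is unavoidable.

\begin{theorem}\label{thm:optimal}
Let $\Pp_0$ be a sequence of null distributions satisfying the conditions of Theorem \ref{thm:power}, with $r$ fixed and $d=o(n)$. Compute $\Lambda$ under $\Pp_0$. For each $x\in\R^r$ there is a contiguous sequence $\Pp_x$ in model \eqref{eq:model}, with coefficients supported on $\cM\cup S$ and $(I+\Lambda)^{-1/2}\eta\to x$, such that the following holds. If tests $\phi_n$ satisfy $\limsup\E_0\phi_n\le\alpha$, then for every $\gamma_0>0$,
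\[
\limsup_n\inf_{\|x\|^2=\gamma_0}\E_x\phi_n\le\Pp\{\chi_r^2(\gamma_0)>\chi^2_{r,1-\alpha}\}.
\]
The power of the test based on $T_W$ converges to this bound under every $\Pp_x$ with $\|x\|^2=\gamma_0$.
\end{theorem}

\paragraph{Remark 4.4.} Zhou and Zou (2024) ask how the composite weights should be chosen for efficiency. The bound in Theorem \ref{thm:optimal} applies to every valid choice of thresholds and weights, and $T_W$ attains it. In fixed dimension, efficient testing in transformation models goes back to Bickel (1986) and Bickel and Ritov (1997).

\section{Discussion}\label{sec:disc}

Weighting the Jacobian by the leverages extends linear hypothesis testing in model \eqref{eq:model} from $o(n^{1/3})$ coefficients to a fixed fraction of $n$. The statistics differ from the composite probit statistics, and we have not developed score or likelihood ratio versions. Like Zhou and Zou (2024), we assume normal errors, a bounded linear predictor and consistent selection. We do not claim optimality for fixed $r$ when $d$ is proportional to $n$. The degree $J$ was chosen for the asymptotic argument, and we have not studied its choice in finite samples.

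\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Anatolyev, S. (2012). Inference in regression models with many regressors. \emph{J. Econometrics} 170.

Anatolyev, S. and S\o lvsten, M. (2023). Testing many restrictions under heteroskedasticity. \emph{J. Econometrics} 236.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49.

Bickel, P. J. (1986). Efficient testing in a class of transformation models. In \emph{Papers on Semiparametric Models at the ISI Centenary Session}.

Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In \emph{Festschrift for Lucien Le Cam}.

Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. \emph{J. R. Stat. Soc. B} 26.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

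Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143.

Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

Hothorn, T., M\"ost, L. and B\"uhlmann, P. (2018). Most likely transformations. \emph{Scand. J. Stat.} 45.

Jacobson, T. (2024). Strong oracle guarantees for partial penalized tests of high dimensional generalized linear models. arXiv:2408.00270.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25.

McCullagh, P. and Tibshirani, R. (1990). A simple method for the adjustment of profile likelihoods. \emph{J. R. Stat. Soc. B} 52.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.

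Shen, X. (1997). On methods of sieves and penalization. \emph{Ann. Statist.} 25.

Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. \emph{Ann. Statist.} 47.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9.

Sur, P., Chen, Y. and Cand\`es, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields} 175.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19.

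Zhou, H. and Zou, H. (2024). A non-parametric Box-Cox approach to robustifying high-dimensional linear hypothesis testing. arXiv:2405.12816.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} 36.
}

\appendix
\section{Appendix}

Throughout, (A1) and (A2) hold with $B\ge1$. The positive constants $c,C$ depend only on $B$ and $c_0$ and may change from line to line. The centering gives $|\mu_i|\le B$, so
\begin{equation}\label{eq:ratio}
\varphi(z-\mu_i)\le Ce^{2B|z|}\varphi(z-\mu_j),\qquad\varphi(z-\mu_i)\le Ce^{2B|z|}\nu(z).
\end{equation}
Unless stated otherwise, $\|v\|^2+\kappa^2r\le1$, $a=a_{v,\kappa}$ and $\bc=Wv+\kappa P\eps$.

For a vector field $\Gamma(\eps)$ that is square integrable together with its weak Jacobian, put $D(\Gamma)=\Gamma^T\eps-\tr\nabla\Gamma$. For scalar $h$ with the same integrability, Stein's identities (Stein, 1981; Bellec and Zhang, 2021) state that
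\begin{equation}\label{eq:stein}
\E\{hD(\Gamma)\}=\E(\Gamma^T\nabla h),\qquad\E D(\Gamma)^2=\E\|\Gamma\|^2+\E\tr\{(\nabla\Gamma)^2\}.
\end{equation}
For an orthogonal projection $G$, let $U_G(\zeta)=D\{G\zeta(Z)\}$, so that $U=U_Q$. Then
\begin{equation}\label{eq:varU}
\E U_G(\zeta)^2=\E\|G\zeta(Z)\|^2+\sum_{i,j}G_{ij}^2\E\{\zeta'(Z_i)\zeta'(Z_j)\}.
\end{equation}
The matrix $(G_{ij}^2)$ is positive semidefinite with row sums $G_{ii}$, so it is at most $\diag(G_{ii})$. Hence $\Var U(\zeta)\le\cI(\zeta,\zeta)$ and $0\le\hat\cV(f,f)\le\hat\cI(f,f)$.

\subsection{Lemmas}

\begin{lemma}\label{lem:representer}
Equation \eqref{eq:riesz} has a unique solution, and \eqref{eq:sizes} holds. The function $a$ extends holomorphically to $|\operatorname{Im}z|<1/B$, where $|a(z)|\le Cn^{-1/2}e^{C|z|}$. On the real line the same bound holds for $a',a''$ and $a'''$.
\end{lemma}

\begin{proof}
\emph{Existence.} The Mills ratio bound gives $\int_z^\infty\nu\le C\nu(z)$ for $z\ge0$, and similarly for the left tail. For $\zeta\in\cH$, integration by parts gives $\int\zeta^2\nu\le C\int|\zeta\zeta'|\nu$. Truncating $\zeta$ if necessary, we get $\int\zeta^2\nu\le C\|\zeta\|_\cH^2$. Write $m_\zeta=\E\zeta(Z)\in\R^n$. By \eqref{eq:ratio} and the Cauchy--Schwarz inequality,
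\begin{equation}\label{eq:means}
|\E\zeta(Z_i)|+|\E\eps_i\zeta(Z_i)|\le C\|\zeta\|_\cH .
\end{equation}
By independence,
\begin{equation}\label{eq:form}
\cI(a,\zeta)=n\int(a'\zeta'+a\zeta)\nu+m_a^T\{Q-\diag(q_i)\}m_\zeta .
\end{equation}
The definition of $\cI$ and \eqref{eq:form} give $n\|\zeta\|_\cH^2\le\cI(\zeta,\zeta)\le Cn\|\zeta\|_\cH^2$. The right side of \eqref{eq:riesz} equals $v^TW^Tm_\zeta+\kappa\sum_iP_{ii}\E\eps_i\zeta(Z_i)$, which is at most $C(\sqrt n\|v\|+\kappa r)\|\zeta\|_\cH$ in modulus. The Riesz theorem gives a unique $a$, with
\[
\cI(a,a)\le C(\|v\|^2+\kappa^2r^2/n)\le C .
\]
By linearity, $\sigma^2(0)\le Cr^2/n$. By \eqref{eq:means}, each functional $\zeta\mapsto\E\zeta(Z_i)$ has squared dual norm at most $C/n$ with respect to $\cI$. Since $W$ has orthonormal columns, $\sum_k\cI(a_{e_k,0},a_{e_k,0})$ is at most the sum of these $n$ squared norms. Here $e_k$ is the $k$th unit vector. Hence $\tr\Lambda\le C$.

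\emph{Growth.} Adding a constant to $\zeta$ changes neither side of \eqref{eq:riesz}. By \eqref{eq:form}, therefore, $\int(a'\zeta'+a\zeta)\nu=\int\varrho\zeta\nu$ for all $\zeta\in\cH+\R$, where
\[
n\varrho(z)\nu(z)=\sum_i\big[(Wv)_i-(\{Q-\diag(q_j)\}m_a)_i+\kappa P_{ii}(z-\mu_i)\big]\varphi(z-\mu_i).
\]
Thus $a$ solves $\mathcal Da=\varrho$, where $\mathcal Da=-a''-(\nu'/\nu)a'+a$. Since $\|m_a\|\le C$, the coefficients in the last display have $\ell_1$ norm at most $C\sqrt n$. In the strip, $\operatorname{Re}e^{z\mu_i}\ge\cos(1)|e^{z\mu_i}|$. So $\nu$ has no zero there and, with $k=2B+1$,
\[
|\nu'(z)/\nu(z)+z|\le2B,\qquad|\varrho(z)|\le Cn^{-1/2}e^{k|\operatorname{Re}z|}.
\]
On the real line,
\[
\mathcal D\cosh(kz)\ge\{kz\tanh(kz)-k^2-2Bk\}\cosh(kz),
\]
and the factor in braces tends to infinity with $|z|$. Hence $V=Cn^{-1/2}\{\cosh(kz)+C\}$ satisfies $\mathcal DV\ge|\varrho|$ for large $C$. Testing against $\zeta=(\pm a-V)_+$ gives $\int(\zeta'^2+\zeta^2)\nu\le0$. Therefore $|a|\le V$.

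The linear equation $\mathcal Da=\varrho$ has holomorphic coefficients, so $a$ extends to the strip. By the mean value theorem, each real interval $[x,x+1]$ contains a point where $|a'|\le V(x)+V(x+1)$. Gronwall's inequality on the segment from that point to $x+iy$ gives the bound on $a$. Cauchy's estimates bound the derivatives.
\end{proof}

Let $F(z)=n^{-1}\sum_i\Phi(z-\mu_i)$ and $\psi_*=F^{-1}\circ\Phi$. Then $\psi_*(0)=0$ and $|\psi_*(u)-u|\le B$. Put $b=a\circ\psi_*$. We often use that $e^{C\tau}=n^{o(1)}$.

\begin{lemma}\label{lem:approx}
We have $1\le\psi_*'\le C$. On $[-\tau,\tau]$, $|\psi_*''|\prec1$ and $|b|+|b'|+|b''|\prec n^{-1/2}$. For large $n$ there are $\psi_\circ,b_\circ\in\cP$ that are within $n^{-10}$ of $\psi_*,b$ on $[-\tau,\tau]$, together with their first two derivatives.
\end{lemma}

\begin{proof}
With $z=\psi_*(u)$ we have $\psi_*'(u)=\varphi(u)/F'(z)$. The function $\varphi\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $F'(z)\le\varphi(u)$. The normal hazard $h=\varphi/(1-\Phi)$ is increasing, so $F'(z)\ge\{1-\Phi(u)\}h(u-2B)$. Hence $\psi_*'(u)\le h(u)/h(u-2B)\le C$ for $u\ge0$. The case $u<0$ is symmetric.

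Fix $u_0\in[-\tau,\tau]$ and $z_0=\psi_*(u_0)$. For complex $u,z$ within $c/\tau$ of $u_0,z_0$, the ratios $\varphi(u)/\varphi(u_0)$ and $\varphi(z-\mu_i)/\varphi(z_0-\mu_i)$ are within $1/2$ of $1$. Thus $\varphi(u)/F'(z)$ is holomorphic and bounded by $C$ there. Apply Cauchy's existence theorem to $\psi'=\varphi(u)/F'(\psi)$. After decreasing $c$, it extends $\psi_*$ to the $c/\tau$-neighborhood of $[-\tau,\tau]$, with $|\psi_*|\le C\tau$ and $|\operatorname{Im}\psi_*|<1/B$. By Lemma \ref{lem:representer}, $b$ is holomorphic there and $|b|\prec n^{-1/2}$. Cauchy's estimates give the derivative bounds.

This neighborhood contains the Bernstein ellipse of $[-\tau,\tau]$ with parameter $1+c/\tau^2$. The $j$th Chebyshev coefficients of $\psi_*$ and $b$ are therefore at most $n^{o(1)}(1+c/\tau^2)^{-j}$. Truncate both series at degree $J$ and subtract the values at $0$. The errors, with two derivatives, are at most $n^{o(1)}\sum_{j>J}j^4(1+c/\tau^2)^{-j}\le e^{-c\log^2n}$.
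\end{proof}

Let $u_i=\psi_*^{-1}(Z_i)$ and $\bm u=(u_1,\dots,u_n)$. The $u_i$ are independent, they have the same ranks as the $Y_i$, and their average law is $N(0,1)$. By \eqref{eq:ratio}, each has a density between $n^{-o(1)}\varphi$ and $n^{o(1)}\varphi$ on $[-\tau,\tau]$. The event $\max_i|u_i|\le\tau$ has probability at least $1-2/n$, and all pathwise bounds below are made on it. Define
\[
w=1+n\varphi,\qquad\rho_i=w(u_i)^{-1/2}1\{|u_i|\le\tau\},\qquad\|f\|_w^2=\int_{-\tau}^\tau f'^2w\quad(f\in\cP).
\]
Since $\int_{-\tau}^\tau\varphi/w\le2\tau/n$, Markov's inequality and Gaussian tail bounds give
\begin{equation}\label{eq:rho}
\E\rho_i^2\prec n^{-1},\qquad\sum_i\rho_i^2\prec1,\qquad\|Q\eps\|_\infty+\|P\eps\|_\infty\prec1.
\end{equation}
For $f\in\cP$, extend $f$ continuously by constants outside $[-\tau,\tau]$ and put $\zeta_f=f\circ\psi_*^{-1}$. Then $\zeta_f(Z_i)=f(u_i)$ and $\zeta_f'(Z_i)=(f'/\psi_*')(u_i)$.

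\begin{lemma}\label{lem:ranks}
The following hold for all $i$ and all $f\in\cP$.
\begin{itemize}
\item[(a)] $|\hu_i-u_i|\prec\rho_i$.
\item[(b)] For $k=0,1,2$, $|f^{(k)}|\prec w^{-1/2}\|f\|_w$ on $[-\tau,\tau]$, and $|f^{(k)}|\prec\rho_i\|f\|_w$ between $u_i$ and $\hu_i$.
\item[(c)] $\|f\|_w^2\prec\sum_iq_if'(\hu_i)^2+\int_{-\tau}^\tau f'^2$.
\item[(d)] If $G\in\{Q,P\}$ and $h$ is a nonrandom function with $|h|+|h'|\le Ce^{C|z|}$, then $U_G(h\zeta_f)\prec\|f\|_w$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a set of indices. Let $N(I)$ count those with $u_i\in I$, and let $\bar N$ be the mean measure of $N$. With probability at least $1-1/n$,
\begin{equation}\label{eq:count}
|N(I)-\bar N(I)|\le C[\{\bar N(I)\log n\}^{1/2}+\log n]\qquad\text{for all intervals }I.
\end{equation}
This follows from Bernstein's inequality for intervals with endpoints $\Phi^{-1}(j/n)$, and then by monotonicity.

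(a) By symmetry suppose $u_i\le0$, and let $x=\Phi(u_i)$. Then $w(u_i)\le1+C\tau nx$. If $nx<\log^3n$, then $1\prec\rho_i$, and $|\hu_i-u_i|\le2\tau$ suffices. Otherwise \eqref{eq:count} gives $|\Phi(\hu_i)-x|\le C(x\log n/n)^{1/2}=o(x)$. The derivative of $\Phi^{-1}$ is at most $C/x$ on $[x/2,3x/2]$. Hence $|\hu_i-u_i|\le C\{\log n/(nx)\}^{1/2}\prec\rho_i$.

(b) On a unit interval $I\subset[-\tau,\tau]$, the Nikolskii and Markov inequalities for polynomials give
\[
\sup_I|f'|\le J\|f'\|_{L^2(I)},\qquad\sup_I|f''|\le2J^2\sup_I|f'|.
\]
The weight $w$ varies by a factor $n^{o(1)}$ on $I$. This proves the first claim for $k=1,2$. For $k=0$, integrate from $0$ and use that $w$ decreases in $|u|$. The second claim follows at once if $|\hu_i-u_i|\le1$. Otherwise (a) gives $1\prec\rho_i$, and $w\ge1$ suffices.

(c) Fix a unit interval $I\subset[-\tau,\tau]$ and let $M=\sup_I|f'|$. By Markov's polynomial inequality, $|f'|\ge M/2$ on an interval $I'\subset I$ of length $1/(4J^2)$. Since $\sum_iq_i\ge c_0n$, at least $c_0n/2$ indices have $q_i\ge c_0/2$. Apply \eqref{eq:count} to these indices and to the middle third $I''$ of $I'$. It gives $\sup_Iw\prec1+N(I'')$. By (a) and \eqref{eq:rho}, only $O_\prec(1)$ indices have $|\hu_i-u_i|>1/(12J^2)$. Hence $\sup_Iw\prec1+\sum_iq_i1\{\hu_i\in I'\}$, and
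\[
\int_If'^2w\le M^2\sup_Iw\prec\int_If'^2+\sum_iq_if'(\hu_i)^2 .
\]
Sum over $O(\tau)$ unit intervals that cover $[-\tau,\tau]$.

(d) For a fixed $f$, \eqref{eq:varU} and (b) give
\[
\E U_G(h\zeta_f)^2\prec\|f\|_w^2\Big(n\int_{-\tau}^\tau\frac\varphi w+n\int_{|u|>\tau}e^{C|u|}\varphi(u)\,du\Big)\prec\|f\|_w^2 .
\]
The map $f\mapsto U_G(h\zeta_f)$ is linear. Summing over a $\|\cdot\|_w$-orthonormal basis of $\cP$ shows that its squared norm has mean at most $Jn^{o(1)}$.
\end{proof}

Put $y_i=a'(Z_i)(Q\eps)_i-q_ia''(Z_i)$. Then $\|y\|_\infty\prec n^{-1/2}$, and the gradient of $U(a)$ with respect to $\eps$ is $Qa(Z)+y$. The next lemma says that this gradient acts like $\bc$ on Lipschitz functions of the true and the empirical normal scores. This is how the roughness of the ranks is handled.

\begin{lemma}\label{lem:orthogonal}
Let $\omega=Qa(Z)+y-\bc$. Simultaneously for all $\ell$ and all $\ell$-Lipschitz functions $f_1,f_2$ on $[-\tau,\tau]$, the vector $x=f_1(\hu)+f_2(\bm u)$ satisfies
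\[
|\omega^Tx|\prec(n^{-1/8}+\kappa)\|x\|+n^{-1/8}\ell .
\]
\end{lemma}

\begin{proof}
Divide $[-\tau,\tau]$ into $\lceil n^{3/4}\rceil$ cells $I_k$ of equal width $h_0\prec n^{-3/4}$. Let $\pi_k=\int_{I_k}\varphi$ and $n_k=\#\{i:u_i\in I_k\}$. Let $\Pi$ be the orthogonal projection of $\R^n$ that averages the coordinates with $u_i$ in the same cell. Since $\|\omega\|\prec1$, it suffices to prove
\begin{equation}\label{eq:two}
\|(I-\Pi)x\|\prec n^{-1/8}\ell,\qquad\|\Pi\omega\|\prec n^{-1/8}+\kappa .
\end{equation}

\emph{First bound.} The contribution of $f_2$ is at most $\sqrt nh_0\ell$. For $f_1$, consider first the cells that contain a point with $w<n^{1/4}$. Each has mean count at most $Ch_0n^{1/4}$. The probability that one of them contains two observations is at most $Cn^{3/4}(h_0n^{1/4})^2\prec n^{-1/4}$. Outside this event they contribute nothing.

Now let $u_i$ lie in any other cell $I_k$. By \eqref{eq:count}, $n_k\prec1+h_0w(u_i)$. Ranks within the cell differ by at most $n_k$. As in the proof of Lemma \ref{lem:ranks}(a), the normal scores within the cell therefore differ by at most
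\[
\frac{Cn_k}{n\Phi(-|u_i|)}\prec\rho_i^2+h_0\le n^{-1/8}\rho_i+h_0 .
\]
Squaring, summing over $i$ and using \eqref{eq:rho} proves the first bound.

\emph{Second bound.} For smooth compactly supported $\zeta$, Stein's identity gives
\[
\E\{y^T\zeta(Z)\}=\sum_iq_i\E\{a'(Z_i)\zeta'(Z_i)\}.
\]
So $\E\{\omega^T\zeta(Z)\}=0$ by \eqref{eq:riesz}. By dominated convergence, $\Omega_k=\sum_i\omega_i1\{u_i\in I_k\}$ has mean zero.

To bound its variance, let $A_i=h_1(Z_i)1\{u_i\in I_k\}$, and let $A'_j$ be $h_2(Z_j)$ or $\eps_j$, where $|h_1|+|h_2|\le Ce^{C|z|}$. Let bars denote centering. For an orthogonal projection $G$, the centered form of $A^TGA'$ is
\[
\sum_iG_{ii}(\bar A_i\bar A_i'-\E\bar A_i\bar A_i')+\sum_{i\ne j}G_{ij}\bar A_i\bar A_j'+\bar A^TG\,\E A'+(\E A)^TG\bar A' .
\]
The quantities $|\E A_i|$, $\E A_i^2$ and $\E\bar A_i^2\bar A_i'^2$ are $O_\prec(\pi_k)$, and $\E A_j'^2\le C$. Bounding the four terms separately by independence gives
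\[
\Var(A^TGA')\prec\pi_k(\tr G+\|\E A'\|^2)+n\pi_k^2 .
\]
The parts of $\Omega_k$ that come from $Qa(Z)$ and $a'(Z_i)(Q\eps)_i$ have this form with a factor $n^{-1/2}$. Their variances are thus $O_\prec(\pi_k)$. The part from $\kappa P\eps$ has variance $O_\prec\{\kappa^2(r\pi_k+n\pi_k^2)\}$. The parts from $q_ia''(Z_i)$ and $Wv$ are sums of independent terms with variance $O_\prec(\pi_k)$. Hence $\E\Omega_k^2\prec\pi_k+\kappa^2n\pi_k^2$. By \eqref{eq:count}, $n\pi_k\prec n_k$ for all nonempty cells. Markov's inequality now gives
\[
\|\Pi\omega\|^2=\sum_{k:n_k\ge1}\frac{\Omega_k^2}{n_k}\prec\sum_k\frac{\Omega_k^2}{n\pi_k}\prec n^{-1/4}+\kappa^2.\qedhere
\]
\end{proof}

The last lemma is a second-order Poincar\'e argument in the style of Chatterjee (2009). We write $\mathcal W_2$ for the quadratic Wasserstein distance.

\begin{lemma}\label{lem:clt}
Let $\Xi_k=D(\Gamma_k)$, $1\le k\le k_0$, have covariance matrix $\Sigma\ge I$. Suppose that, uniformly in $k$, the $L^4$ norms of $\|\Gamma_k\|$ and $\|\nabla\Xi_k\|$ are $O_\prec(1)$, and those of $\|\nabla\Gamma_k\|$ and $\|\nabla^2\Xi_k\|$ are $O_\prec(\epsilon_n)$. Then
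\[
\mathcal W_2\{\Sigma^{-1/2}\Xi,N(0,I)\}\prec k_0\epsilon_n .
\]
The field $\Gamma=Qa(Z)$ satisfies these $L^4$ bounds with $\epsilon_n=n^{-1/2}$.
\end{lemma}

\begin{proof}
We use Proposition 3.1 of Ledoux, Nourdin and Peccati (2015). If $A$ is a centered random vector and $M$ is a random matrix with $\E\{A^T\nabla h(A)\}=\E\langle M,\nabla^2h(A)\rangle$ for all smooth test functions $h$, then $\mathcal W_2^2\{A,N(0,I)\}\le\E\|M-I\|_F^2$.

Let $M^0_{kl}=\Gamma_k^T\nabla\Xi_l$. By \eqref{eq:stein}, $\E M^0=\Sigma$, and the proposition applies with $A=\Sigma^{-1/2}\Xi$ and $M=\Sigma^{-1/2}M^0\Sigma^{-1/2}$. The squared distance is thus at most $\sum_{k,l}\Var M_{kl}^0$. By the Gaussian Poincar\'e inequality,
\[
\Var M^0_{kl}\le2\E(\|\nabla\Gamma_k\|^2\|\nabla\Xi_l\|^2+\|\nabla^2\Xi_l\|^2\|\Gamma_k\|^2)\prec\epsilon_n^2 .
\]
For $\Gamma=Qa(Z)$ we have $\nabla\Gamma=Q\diag\{a'(Z_i)\}$, $\nabla U(a)=Qa(Z)+y$, and
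\[
\nabla^2U(a)=\nabla\Gamma+(\nabla\Gamma)^T+\diag\{a''(Z_i)(Q\eps)_i-q_ia'''(Z_i)\}.
\]
All fixed moments of $\max_ie^{C|Z_i|}$ and $\|Q\eps\|_\infty$ are $n^{o(1)}$. The last claim follows from Lemma \ref{lem:representer}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:expansion}}

The derivative of \eqref{eq:criterion} in the direction $f$ is
\[
\cL'(\psi)[f]=f(\hu)^TQ\psi(\hu)+\sum_iq_iL'\{\psi'(\hu_i)\}f'(\hu_i)+\int_{-\tau}^\tau\psi'f' .
\]
The functions $L'$, $L''$ and $(L'')^{1/2}$ are Lipschitz with absolute constants. For large $n$, $L'(\psi_*')=-1/\psi_*'$ and $L''(\psi_*')=1/\psi_*'^2$. Exchanging $(\psi_\circ,b_\circ)$ with $(\psi_*,b)$ causes errors that are absorbed in the remainders below, by Lemma \ref{lem:approx}. Put
\[
\delta=\hat Z-Z,\qquad\delta^*=\psi_*(\hu)-Z,\qquad\Delta=\hat\psi-\psi_\circ\in\cP .
\]
By Lemma \ref{lem:ranks}(a), $|\delta_i^*|\prec\rho_i$.

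\paragraph{Step 1: The rate.} Since $Q\psi_*(\hu)=Q(\eps+\delta^*)$,
\begin{align*}
\cL'(\psi_*)[f]={}&U(\zeta_f)+\{f(\hu)-f(\bm u)\}^TQ\eps+f(\hu)^TQ\delta^*\\
&-\sum_iq_i\{(f'/\psi_*')(\hu_i)-(f'/\psi_*')(u_i)\}+\int_{-\tau}^\tau\psi_*'f' .
\end{align*}
By Lemma \ref{lem:ranks}(a),(b), both differences in braces have entries $O_\prec(\rho_i^2\|f\|_w)$, and $\|f(\hu)\|\prec\|f\|_w$. With \eqref{eq:rho} and Lemma \ref{lem:ranks}(d), every term is $O_\prec(\|f\|_w)$. Now use $L''\ge(\log n)^{-2}$, Lemma \ref{lem:ranks}(c), and $\cL'(\hat\psi)=0$ on $\cP$:
\[
\|\Delta\|_w^2\prec\cL'(\hat\psi)[\Delta]-\cL'(\psi_\circ)[\Delta]=-\cL'(\psi_\circ)[\Delta]\prec\|\Delta\|_w .
\]
So $\|\Delta\|_w\prec1$. Since $\delta_i=\delta_i^*+\Delta(\hu_i)+O(n^{-10})$, we obtain
\begin{equation}\label{eq:rate}
|\delta_i|\prec\rho_i,\qquad\sup_{[-\tau,\tau]}|\hat\psi'|\prec1,\qquad|\hat l_i-1/\psi_*'(u_i)|\prec\rho_i .
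\end{equation}
Part (i) follows from \eqref{eq:rho}.

\paragraph{Step 2: The expansion.} For all $f\in\cP$, the definition of $U$ and Lemma \ref{lem:ranks} give
\begin{equation}\label{eq:parts}
\sum_iq_ia'(Z_i)\zeta_f'(Z_i)=y^Tf(\bm u)-U(a'\zeta_f)=y^Tf(\hu)+O_\prec(n^{-1/2}\|f\|_w).
\end{equation}
We expand the three terms of the equation $\cL'(\hat\psi)[b_\circ]=0$. The integral is $O_\prec(n^{-1/2})$. Next,
\[
b(\hu_i)=a(Z_i+\delta_i^*)=a(Z_i)+a'(Z_i)\delta_i^*+O_\prec(n^{-1/2}\rho_i^2).
\]
Since $Q\hat Z=Q(\eps+\delta)$, this yields
\[
b(\hu)^TQ\hat Z=a(Z)^TQ\eps+a(Z)^TQ\delta+\sum_ia'(Z_i)(Q\eps)_i\delta_i^*+O_\prec(n^{-1/2}).
\]
For the Jacobian term, $b'(\hu_i)=a'(Z_i+\delta^*_i)\psi_*'(\hu_i)$ and
\[
L'\{\hat\psi'(\hu_i)\}\psi_*'(\hu_i)=-1+(\Delta'/\psi_*')(\hu_i)+O_\prec(\rho_i^2)=-1+\zeta_\Delta'(Z_i)+O_\prec(\rho_i^2).
\]
Multiplying, summing and applying \eqref{eq:parts} with $f=\Delta$, we find
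\[
\sum_iq_iL'\{\hat\psi'(\hu_i)\}b'(\hu_i)=-\sum_iq_ia'(Z_i)-\sum_iq_ia''(Z_i)\delta_i^*+y^T\Delta(\hu)+O_\prec(n^{-1/2}).
\]
Adding the three terms gives
\[
0=U(a)+\{Qa(Z)+y\}^T\delta+O_\prec(n^{-1/2})=U(a)+\bc^T\delta+\omega^T\delta+O_\prec(n^{-1/2}).
\]
Finally $\delta=\hat\psi(\hu)-\psi_*(\bm u)$. Lemma \ref{lem:orthogonal} and \eqref{eq:rate} give $\omega^T\delta\prec n^{-1/8}+\kappa$, which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:selection}}

Let $\hat\psi$ and $\hat Z$ be computed with the true $S$. Let $\hat\theta$ be the corresponding least squares coefficients on $\cM^c$, with zeros off $S$. Then $Q_\cM\hat Z-\tilde X\hat\theta=Q\hat Z=Q(\eps+\delta)$ and
\[
\hat\theta_S-\beta_S^*=(\tilde X_S^T\tilde X_S)^{-1}\tilde X_S^T(\eps+\delta).
\]
By (A3), Gaussian tail bounds and Theorem \ref{thm:expansion}(i), with probability tending to one,
\begin{equation}\label{eq:kkt}
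\|\tilde X^TQ\hat Z\|_\infty\le n\lambda/2,\qquad\min_{j\in S}|\hat\theta_j|\ge2\bar\lambda .
\end{equation}
Also $\tilde X_S^TQ=0$.

Let $\cA=\cA_{k-1}$ and suppose that $N=|\cA\triangle S|\le s$, as holds for $k=1$. The hat matrices for $\cA$ and $S$ both dominate the one for $\cA\cap S$. Their squared Frobenius distance is therefore at most $N$, and so $\sum_i\{q_i-q_i(\cA)\}^2\le N$.

Put $f=\psi^{(k)}-\hat\psi$, $x=\theta^{(k)}-\hat\theta$ and
\[
\mathcal E=\frac12\|Q_\cM f(\hu)-\tilde Xx\|^2+\frac{c_1}{2\log^2n}\sum_if'(\hu_i)^2+\frac12\int_{-\tau}^\tau f'^2 .
\]
Compare \eqref{eq:penalized} at its minimizer and at $(\hat\psi,\hat\theta)$. Strong convexity of $L$ and $\cL'(\hat\psi)[f]=0$ give
\[
\mathcal E\le\sum_i\{q_i-q_i(\cA)\}L'\{\hat\psi'(\hu_i)\}f'(\hu_i)+\hat Z^TQ\tilde Xx+n\lambda\sum_{j\notin\cA}(|\hat\theta_j|-|\theta_j^{(k)}|).
\]
By Lemma \ref{lem:ranks}(b),(c), $\|f(\hu)\|^2\prec\|f\|_w^2\prec\mathcal E$, and hence $\|\tilde Xx\|^2\prec\mathcal E$. The first term on the right is $O_\prec(\sqrt{N\mathcal E})$. By \eqref{eq:kkt}, the other two sum to at most $n\lambda\|x_{\cA\triangle S}\|_1-\frac12n\lambda\|x_{(\cA\cup S)^c}\|_1$. Thus, with $M=n^{\epsilon_0/2}$,
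\begin{equation}\label{eq:basic}
M^{-1}\|\tilde Xx\|^2+\tfrac12n\lambda\|x_{(\cA\cup S)^c}\|_1\le n\lambda\sqrt N\|x\|+MN .
\end{equation}
This holds on an event that does not depend on $\cA$ and has probability tending to one.

If $MN>n\lambda\sqrt N\|x\|$, then $\|x\|\le\lambda\sqrt N$, because $M\le n\lambda^2$. Otherwise \eqref{eq:basic} gives $\|x\|_1\le(4\sqrt N+\sqrt{2s})\|x\|\le6\sqrt s\|x\|$. Then (A3) and \eqref{eq:basic} give $\|x\|\le2M\lambda\sqrt N/c_1$. As $c_1\le1$, this last bound holds in both cases.

By \eqref{eq:kkt}, every $j\in\cA_k\triangle S$ has $|x_j|\ge\bar\lambda$. For large $n$, therefore,
\[
|\cA_k\triangle S|\le\|x\|^2/\bar\lambda^2\le4c_1^{-2}n^{-\epsilon_0}N\le N/2 .
\]
Since $s<n$, the symmetric difference is empty after $\lceil\log_2n\rceil$ steps. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Since $\Pp(\hat S=S)\to1$, it suffices to treat the statistics computed with $S$. Then $\hat\xi=\eta+W^T\eps+W^T\delta$.

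\paragraph{Step 1: The variance estimators.} By \eqref{eq:rate} and Lemmas \ref{lem:approx} and \ref{lem:ranks},
\begin{equation}\label{eq:plug}
\begin{gathered}
|b(\hu_i)-a(Z_i)|+|\hat l_ib'(\hu_i)-a'(Z_i)|\prec n^{-1/2}\rho_i,\\
|\hat l_if'(\hu_i)-\zeta_f'(Z_i)|\prec\rho_i^2\|f\|_w .
\end{gathered}
\end{equation}
Using \eqref{eq:parts} and then Lemma \ref{lem:orthogonal}, we get for all $f\in\cP$
\begin{align*}
\hat\cI(b_\circ,f)&=\{Qa(Z)+y\}^Tf(\hu)+O_\prec(n^{-1/2}\|f\|_w)\\
&=\bc^Tf(\hu)+O_\prec\{(n^{-1/8}+\kappa)\|f\|_w\}.
\end{align*}
By Lemma \ref{lem:ranks} with $G=P$, \eqref{eq:rho} and \eqref{eq:plug},
\[
\eps^TPf(\hu)=\sum_iP_{ii}\hat l_if'(\hu_i)+O_\prec(\|f\|_w).
\]
Let $\hat f=\sum_kv_k\hat f_k+\kappa\hat f_0$. The last two displays give $\hat\cI(b_\circ-\hat f,f)\prec(n^{-1/8}+\kappa)\|f\|_w$. By Lemma \ref{lem:ranks}(c), $\|f\|_w^2\prec\hat\cI(f,f)$. Taking $f=b_\circ-\hat f$, we obtain
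\[
\hat\cV(b_\circ-\hat f,b_\circ-\hat f)\le\hat\cI(b_\circ-\hat f,b_\circ-\hat f)\prec(n^{-1/8}+\kappa)^2 .
\]
Also, by \eqref{eq:plug},
\[
\hat\cV(b_\circ,b_\circ)=\|Qa(Z)\|^2+\sum_{i,j}Q_{ij}^2a'(Z_i)a'(Z_j)+O_\prec(n^{-1/2}).
\]
The main term has mean $\Var U(a)\le C$ by \eqref{eq:varU}. Its gradient has $L^2$ norm $O_\prec(n^{-1/2})$, so the Poincar\'e inequality bounds its standard deviation by the same amount. Therefore
\begin{equation}\label{eq:varest}
\hat\cV(\hat f,\hat f)=\Var U(a_{v,\kappa})+O_\prec(n^{-1/8}+\kappa).
\end{equation}

If $r\ge\sqrt n$, take $v=0$ and $\kappa=r^{-1/2}$ to get $\{\hat\sigma^2-\sigma^2(0)\}/r\prec n^{-1/8}$. If $r<\sqrt n$, use instead
\[
\hat\cI(\hat f_0,f)\prec\|f\|_w\sum_iP_{ii}\rho_i\prec rn^{-1/2}\|f\|_w .
\]
This gives $\hat\sigma^2\prec r^2/n$, so both $\hat\sigma^2/r$ and $\sigma^2(0)/r$ tend to zero. This proves the first claim of (ii).

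\paragraph{Step 2: The case $r+\|\eta\|^2=n^{o(1)}$.} Apply Theorem \ref{thm:expansion}(ii) with $v=e_k$, and \eqref{eq:varest} with $v=(e_k\pm e_l)/2$, always with $\kappa=0$. These are $n^{o(1)}$ bounds with uniformly polynomially small failure probabilities, so they hold together. Hence
\begin{equation}\label{eq:linear}
\|\hat\xi-\eta-\Xi\|+\|\hat\Lambda-\Lambda\|\prec n^{-1/8},\qquad\Xi_k=D\{W_k-Qa_{e_k,0}(Z)\}.
\end{equation}
By \eqref{eq:stein} and $QW=0$, $U(a)$ is uncorrelated with every polynomial in $W^T\eps$. So $\Xi$ has covariance $I+\Lambda$. By Lemma \ref{lem:clt} and \eqref{eq:sizes}, on an enlarged probability space there are independent $N_1,N_2\sim N(0,I_r)$ with
\[
\|\hat\xi-\eta-N_1-\Lambda^{1/2}N_2\|\prec n^{-1/8}.
\]
All these vectors have norm $O_\prec(1)$. Thus $T_W$ differs by $o_p(1)$ from a $\chi_r^2(\gamma_W)$ variable. Conditioning on all but one Gaussian coordinate shows that $\Pp\{|\chi_r^2(\gamma)-x|\le\epsilon\}\le C\sqrt\epsilon$ for all $r,\gamma,x$. This proves (i).

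The same coupling and $\tr\Lambda\le C$ give
\[
\|\hat\xi\|^2=\|\eta+N_1\|^2+2\eta^T\Lambda^{1/2}N_2+O_p(1).
\]
The two main terms are independent, and the first is asymptotically normal when $r\to\infty$. Also $|\sigma(\eta)-(\eta^T\Lambda\eta)^{1/2}|\le\sigma(0)\to0$. This proves \eqref{eq:normal} in the present case.

\paragraph{Step 3: The remaining case of (ii).} Let $R=r+\|\eta\|^2$. By Step 2 and a subsequence argument, we may assume $R\ge n^\epsilon$ for a fixed $\epsilon>0$. We have
\[
\|\hat\xi\|^2=\|\eta+W^T\eps\|^2+2(W\eta+P\eps)^T\delta+\|P\delta\|^2 .
\]
Theorem \ref{thm:expansion}, with $v=R^{-1/2}\eta$ and $\kappa=R^{-1/2}$, gives
\[
\frac{\|\hat\xi\|^2-R}{\sqrt R}=D(\Gamma)+o_p(1),\qquad\Gamma=\frac{P\eps+2W\eta}{\sqrt R}-2Qa_{v,\kappa}(Z).
\]
Since $U(a)$ is uncorrelated with polynomials in $W^T\eps$,
\[
\Var D(\Gamma)=\{2r+4\|\eta\|^2+4\sigma^2(\eta)\}/R\ge2 .
\]
Lemma \ref{lem:clt} applies with $k_0=1$ and $\epsilon_n=R^{-1/2}+n^{-1/2}$. This proves \eqref{eq:normal} in general.

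Finally, let $r\to\infty$ and $\|\eta\|^2=O(\sqrt r)$. Then $|\sigma(\eta)-\sigma(0)|\le C\|\eta\|=o(\sqrt r)$ and $\sigma^2(0)\le Cr$. By \eqref{eq:normal} and Step 1, $(T_F-r-\gamma_F)/\sqrt{2r}\to N(0,1)$ in law. The same holds with $\chi_r^2(\gamma_F)$ in place of $T_F$. P\'olya's theorem completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:power}}

We argue along subsequences. If $\|\eta\|^2=O(\sqrt r)$, the first claim follows from Theorem \ref{thm:main}. Suppose instead that $\|\eta\|^2/\sqrt r\to\infty$. By \eqref{eq:sizes}, $\gamma\ge c\|\eta\|^2$, so the chi-squared probability tends to one. For $T_F$, the rejection probability tends to one by \eqref{eq:normal}, since $\sigma^2(\eta)\le C(r+\|\eta\|^2)$ and $\hat\sigma^2=O_p(r)$. For $T_W$ with $r\le\log n$, use Theorem \ref{thm:main}(i) if $\|\eta\|=n^{o(1)}$. If $\|\eta\|\ge n^\epsilon$, use $\|\hat\xi-\eta\|\prec1$ and $\|\hat\Lambda\|=O_p(1)$; the latter holds because $\hat\Lambda$ does not involve $t$.

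The argument for $T_F$ needs only $r\to\infty$. If also $r=o(n)$, then \eqref{eq:sizes} gives $\gamma_F=\{1+o(1)\}\|\eta\|^2$. This proves the last claim. \qed

\subsection{Proof of Theorem \ref{thm:optimal}}

Fix $x$, and let $v=(I+\Lambda)^{-1/2}x$ and $a=a_{v,0}$. Constants may now depend on $x$. Let $\Lambda^0_{kl}=\cI(a_{e_k,0},a_{e_l,0})$. By \eqref{eq:varU} and Lemma \ref{lem:representer},
\[
v^T(\Lambda^0-\Lambda)v=\frac12\sum_{i\ne j}Q_{ij}^2\E\{a'(Z_i)-a'(Z_j)\}^2\le\frac Cn\sum_iq_i(1-q_i)\le\frac{Cd}n .
\]
Since $x$ is arbitrary, $\Lambda^0-\Lambda\to0$.

\paragraph{Step 1: The alternatives.} Multiply $a$ by a smooth cutoff to get $\tilde a$, equal to $a$ on $[-2\tau,2\tau]$ and zero outside $[-3\tau,3\tau]$, with $\sup|\tilde a'|\prec n^{-1/2}$. Then $z\mapsto z+\tilde a(z)$ is an increasing bijection of $\R$. Keep $Z$ as the same function of $Y$ as under $\Pp_0$, and define $\Pp_x$ by
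\[
Z+\tilde a(Z)\sim N(\mu+Wv+Hm_a,\,I),\qquad m_a=\E_0a(Z).
\]
The mean lies in the range of $H$. After its intercept is absorbed into the transformation, $\Pp_x$ is an instance of \eqref{eq:model} supported on $\cM\cup S$. The mean moves by a vector of bounded norm, so (A1) holds with a larger $B$. By \eqref{eq:riesz}, the value of $\eta$ under $\Pp_x$ is $v+W^Tm_a=(I+\Lambda^0)v$. Hence $(I+\Lambda)^{-1/2}\eta\to x$.

\paragraph{Step 2: Local asymptotic normality.} Under $\Pp_0$, $\tilde a(Z)=a(Z)$ with probability tending to one. Put $\Gamma=H\{a(Z)-m_a\}$. Expanding $\log\{1+a'(Z_i)\}$ gives
\[
\log\frac{d\Pp_x}{d\Pp_0}=v^TW^T\eps-U(a)-D(\Gamma)-\frac12\|\Gamma-Wv\|^2-\frac12\Big\{\|Qa(Z)\|^2+\sum_ia'(Z_i)^2\Big\}+o_p(1).
\]
We have $\E\|\Gamma\|^2=\sum_iH_{ii}\Var a(Z_i)\le Cd/n$. By \eqref{eq:stein}, also $\E D(\Gamma)^2\le Cd/n$. The term in braces has mean $v^T\Lambda^0v+O(d/n)$, and its variance tends to zero by the Poincar\'e inequality. With $\Xi$ as in \eqref{eq:linear} and $\tilde\Xi=(I+\Lambda)^{-1/2}\Xi$, we conclude that
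\[
\log\frac{d\Pp_x}{d\Pp_0}=x^T\tilde\Xi-\frac12\|x\|^2+o_p(1),\qquad\tilde\Xi\xrightarrow{d}N(0,I_r).
\]
In particular, $\Pp_x$ is contiguous to $\Pp_0$.

\paragraph{Step 3: The bound.} Every subsequence has a further subsequence along which $(\phi_n,\tilde\Xi)$ converges in law under $\Pp_0$. By Le Cam's third lemma, $\E_x\phi_n$ then converges for every $x$. The limit is the power function of a level-$\alpha$ test of $x=0$ in the experiment $N(x,I_r)$. In that experiment, the likelihood ratio averaged over the sphere $\|x\|^2=\gamma_0$ increases with the norm of the observation. By the Neyman--Pearson lemma, the average power on the sphere is at most $\Pp\{\chi_r^2(\gamma_0)>\chi^2_{r,1-\alpha}\}$. The same bound therefore holds for the minimum power.

Finally, \eqref{eq:linear} gives $T_W=\|\tilde\Xi\|^2+o_p(1)$ under $\Pp_0$, and hence under $\Pp_x$. By the third lemma, $T_W$ converges in law to $\chi_r^2(\|x\|^2)$ under $\Pp_x$. \qed

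\end{document}
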